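\documentclass[amsmath,amssymb,aps,pra,onecolumn]{revtex4-2}
\usepackage{bm,braket,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theorem-non}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ov}{ov}
\newcommand{\bx}{\bm{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\DSE}{\ensuremath{\mathsf{DSE}}}
\newcommand{\step}[1]{\smallskip\noindent\underline{#1}.}

\begin{document}

\title{Simulable without data: tractable blocks separated by layers of independent random $Z$ rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classical surrogate trained on quantum data can predict expectation values that are believed to be hard to compute from the circuit description. Wang, Du and Tao obtained such a separation for circuits of low dynamical stabilizer entropy (\DSE) by placing a whole hard computation inside one parameter-free block. Here we ask whether the separation survives when the tunable gates are spread through the circuit. We consider $N$-qubit circuits in which $L$ fixed blocks alternate with full layers of $Z$ rotations with independent uniform angles. Each block need only be tractable on its own, meaning that its matrix entries can be computed and its columns sampled in polynomial time. At zero angles these circuits are universal. We prove that a classical algorithm with no quantum data approximates the expectation-value function of any bounded observable with efficiently computable entries, to mean-square error $\epsilon$, in time $\poly(N,L)\,N^{\mathcal{O}(\log(1/\epsilon))}$. At fixed accuracy, therefore, no such family is learnable yet not simulable, whatever its depth, \DSE, magic or entanglement. The exponent is optimal up to a constant factor for black-box algorithms that output a stand-alone model, even if they may also run the circuit. Independence of the angles is essential, since $\mathsf{BQP}$-hardness returns when each angle drives two gates.
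\end{abstract}

\maketitle

\section{Introduction}

The output of a tunable quantum circuit can be predicted classically in two ways. A simulator works from the description of the circuit. A surrogate is fitted to data taken from a quantum device~\cite{huang,schreiber,du}. Since a surrogate has a training cost on quantum hardware, it is important to know for which circuits the data supply something that the description does not.

Wang, Du and Tao~\cite{wdt} organized this comparison into a phase diagram. Its coordinates are the magic of the evolved observable and the dynamical stabilizer entropy (\DSE), which measures the spread of the expectation-value function over trigonometric modes. They gave an efficient surrogate at low \DSE, and proved that some low-\DSE{} families cannot be simulated unless $\mathsf{BQP}\subseteq\mathsf{BPP}$. In these families the hard computation is a single fixed block, and the tunable gates act on other qubits. Variational circuits are usually built differently, with simple blocks and tunable gates in alternation. Existing simulation guarantees do not settle this case. Pauli propagation applies to noiseless circuits whose layers are invariant under all single-qubit Clifford gates, but its analysis explicitly excludes rotations about a single axis~\cite{angrisani}. This leaves the following question:
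\textit{Can a circuit be learnable yet not simulable when each of its parameter-free blocks is easy?}

We show that, at fixed accuracy, the answer is no if the blocks are separated by full layers of $Z$ rotations with independent uniform angles. A block may be any Clifford circuit, a reversible classical computation, a quantum Fourier transform, or a layer of arbitrary gates, and different blocks may be of different kinds. Our simulator turns the description of such a circuit into an explicit tensor-train model of its expectation-value function. Its runtime is polynomial at fixed accuracy, with no assumption on noise, geometry, depth or \DSE. The key step is an estimator that samples one classical path through the circuit and has variance at most one at any depth.

We then draw the consequence for the separation of Ref.~\cite{wdt}. Within this architecture, it cannot be improved by distributing the hardness among many easy blocks. Over the gate set $\{H,S,T,\mathrm{CNOT}\}$, a family that is not simulable must contain single blocks with superlogarithmically many $T$ gates and superlogarithmically many Hadamard gates.

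Finally, we determine the limits of the simulator. Its dependence $N^{\mathcal{O}(\log(1/\epsilon))}$ on the accuracy is matched by a black-box lower bound for constructing a stand-alone model, and this bound also applies to learners with measurement data. If each angle may drive two gates, the separation reappears with blocks of depth one.

\section{Main Result}

\subsection{Problem setup}

A \emph{layered circuit} on $N\ge2$ qubits and its expectation-value function are
\begin{equation}\label{eq:circuit}
U(\bx)=D(\bx_L)V_L\cdots D(\bx_1)V_1,\qquad f(\bx)=\bra{0^N}U(\bx)^\dagger O\,U(\bx)\ket{0^N}.
\end{equation}
The blocks $V_t$ are fixed $N$-qubit unitaries, and $O$ is Hermitian with $\|O\|_\infty\le1$. For $\bx_t\in[-\pi,\pi]^N$, the layer $D(\bx_t)\ket z=e^{i\bx_t\cdot z}\ket z$ is a $Z$ rotation on every qubit, up to a global phase. As in Ref.~\cite{wdt}, the $d=NL$ angles are independent and uniform, and a model $h$ is judged by its risk
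\begin{equation}
\mathsf R(h)=\E_{\bx}|h(\bx)-f(\bx)|^2 .
\end{equation}
A family is \emph{simulable} if, for each fixed $\epsilon>0$, risk at most $\epsilon$ can be reached with high probability in polynomial time from the description alone.

The \DSE{} of Ref.~\cite{wdt} is defined by expanding $f$ in products of $1$, $\cos x_j$ and $\sin x_j$, called modes. The normalized mean-square contributions of the modes form a probability distribution. \DSE{} is its Shannon entropy, maximized over pure input states.

\begin{definition}[Calls and tractability]\label{def:calls}
A \emph{call} is one of three operations on bit strings: compute $\bra wV_t\ket z$; given $z$, sample $w$ with probability $|\bra wV_t\ket z|^2$; or compute $\bra wO\ket z$. A block or observable is \emph{tractable} if its calls take polynomial time.
\end{definition}

A tractable block maps each basis state to a computationally tractable state in the sense of Van den Nest~\cite{vdn}. Besides the blocks named above, examples include diagonal circuits, nearest-neighbour matchgate circuits and one-dimensional circuits of logarithmic depth~\cite{vdn,bravyi}. Sums of polynomially many Pauli strings are tractable observables. Every quantum circuit is a product of tractable blocks, so estimating $f(\bm 0)$ is $\mathsf{BQP}$-hard.

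\subsection{Classical simulability of layered circuits}

Our main theorem shows that the average over angles is much easier. Its formal statement and proof are in SI.~\ref{si:main}--\ref{si:trunc}.

\begin{theorem}[Informal]\label{thm:main}
For every layered circuit with independent uniform angles, a randomized classical algorithm outputs, with high probability, an explicit model $h$ with $\mathsf R(h)\le\epsilon$. It uses $\poly(L)\,N^{\mathcal O(\log(1/\epsilon))}$ calls and arithmetic operations, and no quantum data.
\end{theorem}

The algorithm moves backward through the circuit. At each layer it keeps a small orthonormal family of functions of the later angles, called features, and expands the evolved observable in them. The operator coefficients of this expansion are never stored. Their entries are estimated when needed, by sampling a path from the Markov chain with transition probabilities $|\bra wV_t\ket z|^2$.

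Path sampling usually has a variance exponential in the depth~\cite{stahlke}. Here each path acquires its own frequency, because every qubit is rotated in every layer. Distinct paths are then orthogonal functions of the angles, and Bessel's inequality bounds the variance by one. The estimates are used to compress the features before the next layer. A hypercontractive inequality shows that the compression has little effect on $f$.

\noindent\textbf{Remark.} The theorem also covers circuits of few-qubit gates in which each gate is followed by an independent rotation on each of its output wires. Circuits of independent Haar-random number-conserving gates are an example. Each angle may also be restricted to three or more equally spaced values on the circle. See SI.~\ref{si:ext}.

\subsection{Limits of the separation between simulators and learners}

Theorem~\ref{thm:main} gives a lower bound on the resources that a separation must concentrate in one block. The two statements below are proved in SI.~\ref{si:sep}.

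\begin{corollary}\label{cor:blocks}
Consider a polynomial-size family of layered circuits with independent uniform angles and tractable observables. If all blocks are tractable, the family is simulable. In particular, it is simulable if the blocks use the gates $\{H,S,T,\mathrm{CNOT}\}$ and each block has either $\mathcal O(\log N)$ gates $T$ or $\mathcal O(\log N)$ gates $H$.
\end{corollary}

The corollary does not restrict the total number of $T$ or $H$ gates. Its condition on the blocks is needed. The hard family of Ref.~\cite[Theorem 3]{wdt} becomes a layered circuit with $L=1$ after adding rotations that commute with its observable. The next proposition shows that the simulable region extends to large \DSE, and that independence is needed too.

\begin{proposition}\label{prop:examples}
\textnormal{(a)} There is a layered circuit with tractable blocks, $\E f^2\ge1/4$ and $\DSE\ge L/2-2$, for which every linear combination of at most $2^{L/2}/8$ modes has risk at least $1/8$.

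\textnormal{(b)} Suppose that the angles are uniform subject to $\bx_{2j-1}=\bx_{2j}$ for all $j$. Then there is a family with depth-one blocks of one- and two-qubit gates, and with $\DSE=0$, that is learnable from $\mathcal O(1/\epsilon)$ measurements but is not simulable unless $\mathsf{BQP}\subseteq\mathsf{BPP}$.
\end{proposition}

Part (a) also shows that Theorem~\ref{thm:main} cannot be obtained by selecting modes. The features must be allowed to combine exponentially many of them.

\subsection{Optimality of the exponent}

It remains to ask whether a better algorithm, or access to data, can remove the factor $\log(1/\epsilon)$ from the exponent. We call a model \emph{stand-alone} if it can be evaluated without further calls, as the model of Theorem~\ref{thm:main} can. The formal statement and proof of the next theorem are in SI.~\ref{si:lower}.

\begin{theorem}[Informal]\label{thm:lower}
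Let $2^{-\sqrt N}\le\epsilon\le1/72$, and let the circuit and observable be given as black boxes. Constructing a stand-alone model with risk $\epsilon$ requires $N^{\Omega(\log(1/\epsilon))}$ operations in the worst case. Here an operation is either a call or a run of the circuit at chosen angles with a computational-basis measurement. If also $\epsilon\le N^{-2}$, an algorithm limited to calls needs that many even to predict $f$ at one random input.
\end{theorem}

\section{Discussions}

For layered circuits with independent uniform angles, simulation at fixed accuracy costs at most a polynomial factor more than the most expensive call. The region of the phase diagram of Ref.~\cite{wdt} that is learnable yet not simulable therefore contains no such family with tractable blocks and observable. A superpolynomial benefit from quantum data has to come from an intractable block or observable, missing rotations, correlated or non-uniform angles, or an accuracy that improves with $N$.

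The guarantee is an average over angles. It says nothing about a particular input, such as the optimum of a variational problem, or about sampling from the output state. The constant in the exponent is large, and we make no claim of practical efficiency.

Two questions remain open. One is how sparse the rotations may be, for example whether one rotation after each Hadamard gate suffices. The other is whether layered circuits of explicitly given two-qubit gates allow a runtime polynomial in $1/\epsilon$, which Theorem~\ref{thm:lower} does not exclude.

\clearpage
\appendix
\renewcommand{\appendixname}{SI}

\section{Preliminary}

\subsection{Notation}

We write $\|g\|_r=(\E|g|^r)^{1/r}$ for functions of the angles and $\|A\|_\HS$ for the Hilbert--Schmidt norm. The logarithm $\log$ has base $2$. Bit strings are added as integer vectors. A probability or matrix entry indexed by a vector outside $\{0,1\}^N$ is zero. A distribution $p$ on bit strings is identified with a diagonal density matrix. Runtimes count calls and exact arithmetic operations, including square roots.

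For a density matrix $\rho$ define
\begin{equation}
\langle A,B\rangle_\rho=\tfrac12\Tr[\rho(A^\dagger B+BA^\dagger)],\qquad
\|A\|_\rho^2=\langle A,A\rangle_\rho,\qquad
q(A;\rho)=\|\rho^{1/4}A\rho^{1/4}\|_\HS^2 .
\end{equation}
In an eigenbasis of $\rho$, the two quadratic forms weight $|A_{ij}|^2$ by the arithmetic and the geometric mean of two eigenvalues. Hence
\begin{equation}\label{eq:amgm}
q(A;\rho)\le\|A\|_\rho^2 .
\end{equation}
Besides the Riesz--Thorin theorem and Hoeffding's inequality, we use Bonami's lemma~\cite{odonnell}: a real polynomial $Q$ of degree $\ell$ in independent uniform signs satisfies $\E Q^4\le9^\ell(\E Q^2)^2$.

\subsection{Frequency decomposition of a layered circuit}

Let $\psi_0=\ket{0^N}$ and $\psi_t=D(\bx_t)V_t\psi_{t-1}$. Averaging over a layer deletes all off-diagonal entries. Thus $p_t=\E\ket{\psi_t}\!\bra{\psi_t}$ is the diagonal part of $V_tp_{t-1}V_t^\dagger$, and $p_t$ can be sampled with $t$ calls.

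For $k\in\Lambda=\{0,\pm1\}^N$, let $\cD_k$ be the space of operators $B=\sum_zB_z\ket{z+k}\!\bra z$. Every operator decomposes uniquely as $A=\sum_k[A]_k$ with $[A]_k\in\cD_k$. For diagonal $p$, the spaces $\cD_k$ are mutually orthogonal under $\langle\cdot,\cdot\rangle_p$. For $A,B\in\cD_k$,
\begin{align}
D(\bx_t)^\dagger BD(\bx_t)&=e^{-ik\cdot\bx_t}B,\label{eq:phase}\\
\langle A,B\rangle_p&=\sum_z\tfrac12\big(p(z)+p(z+k)\big)\overline{A_z}B_z,\label{eq:inner}\\
\|V_t^\dagger BV_t\|_{p_{t-1}}&=\|B\|_{p_t}.\label{eq:isometry}
\end{align}
The last identity holds because $B^\dagger B$ and $BB^\dagger$ are diagonal.

Let $W_t=D(\bx_L)V_L\cdots D(\bx_{t+1})V_{t+1}$, with $W_L=\mathbb I$, and let $O_t=W_t^\dagger OW_t$. These depend only on the later angles $\bx_{>t}$, and $f=\bra{\psi_t}O_t\ket{\psi_t}$. For a function $g$ of $\bx_{>t}$, define the operator coefficient $O_t[g]=\E[\bar g\,O_t]$. Equation~\eqref{eq:phase} gives
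\begin{equation}\label{eq:back}
O_{t-1}\big[e^{-ik\cdot\bx_t}g\big]=V_t^\dagger\big[O_t[g]\big]_kV_t .
\end{equation}

\subsection{Literature review}

\noindent\textbf{Average-case simulation.} The closest result is that of Angrisani \emph{et al.}~\cite{angrisani}. They reach mean-square error $\epsilon$ in time $LN^{\mathcal O(\log(1/\epsilon))}$ for shallow independent layers whose distributions are invariant under single-qubit Clifford gates. That invariance suppresses Pauli strings of high weight. Random $Z$ rotations leave all $Z$ strings unchanged, so the same truncation is unavailable here. Theorem~\ref{thm:main} needs only invariance under phases and allows deep blocks, at the price of a larger polynomial. It also assumes access to matrix entries, whereas Ref.~\cite{angrisani} assumes access to Pauli coefficients. The guarantees of Refs.~\cite{fontana,schuster} rely on noise. Suchsland \emph{et al.}~\cite{suchsland} approximate particular correlators of random circuits, including number-conserving ones, by a stochastic process with a series of coherent corrections.

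\medskip\noindent\textbf{Learning-based surrogates.} The surrogates of Refs.~\cite{schreiber,du,wdt} fit the coefficients of a set of modes to quantum data. Shin, Sweke and Eisert~\cite{shin} fit a tensor train to evaluations of the function, which is useful when its bond dimension is small. Our model has the same form, but is computed without any evaluation of $f$.

\medskip\noindent\textbf{Techniques.} The path estimator is the importance-sampling estimator of an inner product~\cite{vdn,tang}, applied in a space of vector-valued functions of the angles. The compression follows the density-matrix truncation of Refs.~\cite{white,oseledets}, and its errors telescope as in Ref.~\cite{angrisani}. Identifying a set of coordinates from logarithmically many samples is an idea from projective clustering~\cite{procopiuc}. The form $q$ is the weighted norm used in noncommutative hypercontractivity~\cite{oz}. Lemma~\ref{lem:one} strengthens a case of Lieb's concavity theorem~\cite{lieb}, using interpolation on a strip in the spirit of Ref.~\cite{sbt}. Iterating a hypercontractive bound is standard for Markov chains~\cite{dsc}.

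\section{The simulator---Proof of Theorem~\ref{thm:main}}\label{si:main}

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:main}]
Let $N\ge2$, $L\ge1$ and $\epsilon,\delta\in(0,1/2]$. There is a randomized classical algorithm that, for any circuit and observable as in Eq.~\eqref{eq:circuit}, uses
$\poly(L,1/\delta)\,N^{\mathcal O(\log(1/\epsilon))}$
calls and arithmetic operations, and with probability at least $1-\delta$ outputs $h$ with $\mathsf R(h)\le\epsilon$ for independent uniform angles. The model $h$ has trigonometric degree at most one in each angle. It is the real part of an explicit tensor train with one site per layer and bond dimension at most $LN^{\mathcal O(\log(1/\epsilon))}$.
\end{theorem-non}

\subsection{Three ingredients}

A \emph{feature chain} of width $\chi$ is a sequence $\cG_L=\{1\},\cG_{L-1},\dots,\cG_t$ with two properties. Each $\cG_s$ is an orthonormal family of at most $\chi$ functions of $\bx_{>s}$. Each member of $\cG_{s-1}$ is specified by a pair $(k,c)\in\Lambda\times\mathbb C^{\cG_s}$ and equals
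\begin{equation}\label{eq:feature}
e^{-ik\cdot\bx_s}g_c,\qquad\text{where}\quad g_c=\sum_{g\in\cG_s}\overline{c_g}\,g .
\end{equation}
The first lemma gives access to the coefficients of $O_t$ along such features.

\begin{lemma}[Path estimator]\label{lem:path}
Given a feature chain of width $\chi$ and strings $z,z'$, one can generate a random vector $(Y_g)_{g\in\cG_t}$ with
\[
\E Y_g=\bra{z'}O_t[g]\ket z,\qquad \E|Y_g|^2\le1,
\]
using $\mathcal O(NL\chi^2)$ calls and arithmetic operations.
\end{lemma}

There are $3^N$ frequencies $k$ at each layer. Only those with a large overlap
$\ov_p(k)=\sum_z\min\{p(z),p(z+k)\}$
will matter, and the second lemma finds them.

\begin{lemma}[Listing frequencies]\label{lem:list}
Let $\kappa,\delta'\in(0,1)$, $m=\lceil\frac12\log(4N)\rceil$, $\lambda=\kappa^{2m}/2$ and $J=\lceil\lambda^{-1}\ln(1/(\lambda\delta'))\rceil$. From $2mJ$ samples of $p$, one can compute in time $\mathcal O(NmJ)$ a list of at most $J$ frequencies. With probability at least $1-\delta'$, it contains every $k$ with $\ov_p(k)\ge\kappa$.
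\end{lemma}

The third lemma bounds the effect of discarding operators.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\eta\in(0,1)$ and $r_\eta=4\eta^{-2\lceil8\log N\rceil-2}$. For every $t$, the following hold.

\textnormal{(a)} If $B\in\cD_k$ and $\ov_{p_t}(k)\le\eta^{13}/2$, then $\E|\bra{\psi_t}B\ket{\psi_t}|^2\le\eta\|B\|_{p_t}^2$.

\textnormal{(b)} If the Gram matrix $\langle B_i,B_j\rangle_{p_t}$ of finitely many operators has operator norm at most $\theta$, then
\[
\sum_j\E|\bra{\psi_t}B_j\ket{\psi_t}|^2\le\eta\sum_j\|B_j\|_{p_t}^2+\theta r_\eta .
\]
\end{lemma}

Lemmas~\ref{lem:path} and~\ref{lem:list} are proved in SI.~\ref{si:sampling}, and Lemma~\ref{lem:trunc} in SI.~\ref{si:trunc}.

\subsection{Algorithm and error analysis}

Set
\[
\eta=\frac\epsilon3,\qquad\kappa=\frac{\eta^{13}}2,\qquad\theta=\frac{\epsilon}{9Lr_\eta},\qquad n=\Big\lceil\frac{12LJ}{\delta\theta^4}\Big\rceil,
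\]
where $J$ is given by Lemma~\ref{lem:list} with $\delta'=\delta/(3L)$. Once $\cG_t$ is fixed, define operators $B_k(c)\in\cD_k$ and positive semidefinite matrices $C_k$ by
\begin{equation}
B_k(c)=\big[O_t[g_c]\big]_k=\sum_{g\in\cG_t}c_g\big[O_t[g]\big]_k,\qquad c^\dagger C_kc=\|B_k(c)\|_{p_t}^2 .
\end{equation}
Starting from $\cG_L=\{1\}$, the algorithm performs three steps for $t=L,\dots,1$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:list} to $p_t$ to obtain a list $\Lambda_t$.
\item For each $k\in\Lambda_t$, repeat the following trial $n$ times. Draw $u\sim p_t$, and put $z=u$ or $z=u-k$ with equal probability. If $z$ or $z+k$ is not a bit string, return the zero matrix. Otherwise draw independent vectors $Y,Y'$ from Lemma~\ref{lem:path} with $z'=z+k$, and return the matrix $(\overline{Y_g}\,Y'_{g'})_{g,g'}$. Let $\hat C_k$ be the Hermitian part of the average.
\item For each $k\in\Lambda_t$, take an orthonormal eigenbasis of $\hat C_k$. Keep the pairs $(k,c)$ for which the eigenvector $c$ has eigenvalue at least $2\theta$. They define $\cG_{t-1}$ through Eq.~\eqref{eq:feature}. Abort if $|\cG_{t-1}|>1/\theta$.
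\end{enumerate}
Finally, let $(\hat a_g)_{g\in\cG_0}$ be the average of $n$ vectors from Lemma~\ref{lem:path} with $t=0$ and $z=z'=0^N$. Output $h=\mathrm{Re}\sum_{g\in\cG_0}\hat a_gg$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $\cG_{t-1}$ is orthonormal, because distinct kept pairs have different frequencies or orthogonal vectors. We bound in turn the estimation error, the width, the truncation error and the cost.

\step{Estimation error} Condition on $\cG_t$. By Eq.~\eqref{eq:inner} and Lemma~\ref{lem:path}, a trial in step 2 has mean $C_k$, and each of its entries has second moment at most one. Hence $\E\|\hat C_k-C_k\|_\HS^2\le1/(n\theta^2)$. By Markov's inequality,
\begin{equation}\label{eq:accurate}
\|\hat C_k-C_k\|_\infty\le\theta/2
\end{equation}
fails with probability at most $4/(n\theta^4)\le\delta/(3LJ)$. Similarly, with $a_g=\bra{0^N}O_0[g]\ket{0^N}$, we have $\E\sum_g|\hat a_g-a_g|^2\le1/(n\theta)$. This sum exceeds $\epsilon/3$ with probability at most $\delta/3$. The lists fail with total probability at most $\delta/3$. We assume from now on that none of these failures occurs.

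\step{Width} Define
\[
w_t=\sum_{g\in\cG_t}\|O_t[g]\|_{p_t}^2,\qquad\text{so that}\quad w_L=\|O\|_{p_L}^2\le1 .
\]
At layer $t$, let $c$ run over the chosen eigenbasis if $k\in\Lambda_t$, and over any orthonormal basis otherwise. Orthogonality of the spaces $\cD_k$, together with Eqs.~\eqref{eq:isometry} and~\eqref{eq:back}, gives
\begin{equation}\label{eq:weights}
w_t=\sum_{\text{all }(k,c)}\|B_k(c)\|_{p_t}^2,\qquad
w_{t-1}=\sum_{\text{kept }(k,c)}\|B_k(c)\|_{p_t}^2 .
\end{equation}
Thus $w_{t-1}\le w_t\le1$. By Eq.~\eqref{eq:accurate}, each kept pair contributes at least $\theta$. So $|\cG_{t-1}|\le1/\theta$, and the algorithm does not abort.

\step{Truncation error} Let $\Pi_t$ be the orthogonal projection onto $L^2(\bx_{\le t})\otimes\mathrm{span}\,\cG_t$. These projections are nested, and $\Pi_L$ is the identity. We have
\[
\Pi_tf=\sum_{g\in\cG_t}g\,\bra{\psi_t}O_t[g]\ket{\psi_t}
=\sum_{\text{all }(k,c)}g_c\,\bra{\psi_t}B_k(c)\ket{\psi_t}.
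\]
By Eq.~\eqref{eq:phase}, the term $(k,c)$ is $e^{-ik\cdot\bx_t}g_c$ times a function of $\bx_{<t}$. The terms are therefore orthogonal, and $\Pi_{t-1}$ retains exactly the kept ones. Hence
\[
\|(\Pi_t-\Pi_{t-1})f\|_2^2=\sum_{\text{discarded }(k,c)}\E|\bra{\psi_t}B_k(c)\ket{\psi_t}|^2 .
\]
Lemma~\ref{lem:trunc}(a) applies to the pairs with $k\notin\Lambda_t$. The Gram matrix of the remaining discarded operators is block diagonal in $k$. Its $k$-th block is $C_k$ compressed to a subspace on which $\hat C_k\le2\theta$, so its norm is at most $3\theta$. Lemma~\ref{lem:trunc}(b) and Eq.~\eqref{eq:weights} now give
\[
\|(\Pi_t-\Pi_{t-1})f\|_2^2\le\eta(w_t-w_{t-1})+3\theta r_\eta .
\]
The increments for different $t$ are orthogonal, so
\[
\|f-\Pi_0f\|_2^2\le\eta+3L\theta r_\eta=2\epsilon/3 .
\]
Since $\Pi_0f=\sum_{g\in\cG_0}a_gg$, replacing $a_g$ by $\hat a_g$ adds an orthogonal error of squared norm at most $\epsilon/3$. Taking the real part cannot increase the distance to the real function $f$. Thus $\mathsf R(h)\le\epsilon$.

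\step{Cost} Both $r_\eta$ and $1/\lambda$ are $N^{\mathcal O(\log(1/\epsilon))}$. Every step has cost polynomial in $N$, $L$, $J$, $n$ and $1/\theta$. The analysis used Eq.~\eqref{eq:accurate} only with $\theta$ on the right-hand side. It therefore suffices to diagonalize $\hat C_k$ up to a residual of norm $\theta/2$, for instance by Jacobi rotations. The form of $h$ follows from Eq.~\eqref{eq:feature}.
\end{proof}

\subsection{Other layouts and angle distributions}\label{si:ext}

Suppose that each gate is followed by rotations only on its own output wires. Make each gate a block, and fill each layer with extra rotations on the idle qubits. An extra rotation before the first gate on its qubit acts trivially. Any other extra rotation lies on the same wire segment as exactly one original rotation. Given an input, draw the extra angles uniformly and subtract them from the corresponding original angles. The full angle vector is then uniform, and $f$ is unchanged. Evaluating $h$ there gives the same risk, averaged over the extra angles.

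A Haar-random number-conserving gate $G$ has a distribution invariant under $Z$ rotations on its outputs. Draw such rotations $D$ uniformly and write $G=D(D^\dagger G)$. The two factors are independent, so the previous paragraph applies with the fixed gates $D^\dagger G$.

Finally, $|h-f|^2$ has degree at most two in each angle. Its average is the same for all independent angles with $\E e^{ix}=\E e^{2ix}=0$. This includes the uniform distribution on three or more equally spaced points of the circle.

\section{Classical sampling subroutines---Proofs of Lemmas~\ref{lem:path} and~\ref{lem:list}}\label{si:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
We first define the estimator and then show how to compute it.

\step{Mean and variance} To a path $\gamma=(\gamma_t,\dots,\gamma_L)$ of bit strings with $\gamma_t=z$, assign
\[
\alpha(\gamma)=\prod_{s>t}\bra{\gamma_s}V_s\ket{\gamma_{s-1}},\qquad
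e_\gamma(\bx_{>t})=e^{i\sum_{s>t}\bx_s\cdot\gamma_s}\ket{\gamma_L}.
\]
Then $W_t\ket z=\sum_\gamma\alpha(\gamma)e_\gamma$. The $e_\gamma$ are orthonormal for the inner product $\langle\Phi,\Psi\rangle=\E\braket{\Phi(\bx)|\Psi(\bx)}$, since distinct paths have distinct frequencies. Put $\Phi_g=g\,OW_t\ket{z'}$. Then
\[
\langle\Phi_g,\Phi_g\rangle\le\E|g|^2=1,\qquad
\bra{z'}O_t[g]\ket z=\sum_\gamma\alpha(\gamma)\langle\Phi_g,e_\gamma\rangle .
\]
Sample $\gamma$ with probability $|\alpha(\gamma)|^2$, using one call per layer, and set
\begin{equation}
Y_g=\langle\Phi_g,e_\gamma\rangle\big/\,\overline{\alpha(\gamma)} .
\end{equation}
This has the required mean. By Bessel's inequality, $\E|Y_g|^2\le\sum_\gamma|\langle\Phi_g,e_\gamma\rangle|^2\le1$.

\step{Computation} Fix $\gamma$. For $s\ge t$, $g\in\cG_s$ and a string $w$, let
\[
b_s(g,w)=\E\Big[\bar g\;e^{i\sum_{j>s}\bx_j\cdot\gamma_j}\bra wW_s^\dagger O\ket{\gamma_L}\Big].
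\]
We need $b_t(g,z')=\langle\Phi_g,e_\gamma\rangle$, and $b_L(1,w)=\bra wO\ket{\gamma_L}$ costs one call. Let $g\in\cG_{s-1}$ be specified by $(k,c)$, and insert
\[
\bra wW_{s-1}^\dagger=\sum_{w'}\overline{\bra{w'}V_s\ket w}\;e^{-i\bx_s\cdot w'}\bra{w'}W_s^\dagger .
\]
The average over $\bx_s$ leaves only $w'=\gamma_s+k$. Therefore
\begin{equation}
b_{s-1}(g,w)=\overline{\bra{\gamma_s+k}V_s\ket w}\sum_{g'\in\cG_s}c_{g'}\,b_s(g',\gamma_s+k).
\end{equation}
At level $s>t$, only the strings $\gamma_s+k$ with $k$ occurring in $\cG_{s-1}$ are needed. There are at most $\chi$ of them. The sum on the right does not depend on $w$, so each level costs $\mathcal O(N\chi^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
In one trial, draw $u^1,v^1,\dots,u^m,v^m$ independently from $p$. If $v^j_i-u^j_i$ has the same value for all $j$, let $\hat k_i$ be that value. Otherwise let $\hat k_i=0$.

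Suppose that $\ov_p(k)\ge\kappa$, and let $\mu(z)=\min\{p(z),p(z+k)\}/\ov_p(k)$. Then $p(z)\ge\kappa\mu(z)$ and $p(z+k)\ge\kappa\mu(z)$. So $\Pr[\hat k=k]$ is at least $\kappa^{2m}$ times its value when all $u^j$ and $v^j-k$ are drawn independently from $\mu$.

Consider the latter experiment. If $k_i\ne0$, the $i$-th bit is constant on the support of $\mu$, because $z$ and $z+k$ are both bit strings there. Hence $\hat k_i=k_i$. If $k_i=0$, each difference $v_i^j-u_i^j$ takes each of the values $\pm1$ with probability at most $1/4$. Hence $\hat k_i\ne0$ with probability at most $2\cdot4^{-m}\le1/(2N)$. By a union bound, $\hat k=k$ with probability at least $1/2$.

An actual trial thus returns $k$ with probability at least $\lambda$. In particular, at most $1/\lambda$ frequencies have overlap at least $\kappa$. The probability that $J$ trials miss one of them is at most $\lambda^{-1}e^{-\lambda J}\le\delta'$.
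\end{proof}

\section{Truncation error---Proof of Lemma~\ref{lem:trunc}}\label{si:trunc}

The proof rests on an inequality for a single rotation, which is proved in SI.~\ref{si:one}.

\begin{lemma}[One rotation]\label{lem:one}
Let $P_0+P_1=\mathbb I$ be orthogonal projections, and let $R_x=P_0+e^{ix}P_1$ with $x$ uniform. For a density matrix $\sigma$, put $\bar\sigma=\E R_x\sigma R_x^\dagger$. Then every Hermitian $A$ satisfies
\[
\E\,q(A;R_x\sigma R_x^\dagger)^{12/11}\le q(A;\bar\sigma)^{12/11}.
\]
\end{lemma}

\subsection{From one rotation to the truncation bounds}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
We derive a hypercontractive inequality and then deduce both parts from it.

\step{Hypercontractivity} Let $\psi$ be obtained from a fixed pure state by fixed unitaries and independent uniform $Z$ rotations. Let $\rho=\E\ket\psi\!\bra\psi$ and $f_A=\bra\psi A\ket\psi$. We claim that
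\begin{equation}\label{eq:hyper}
\|f_A\|_{24/11}^2\le q(A;\rho)\qquad\text{for all }A .
\end{equation}
For Hermitian $A$, use induction on the gates. With no gates, $\rho$ is pure and equality holds. Appending a fixed unitary preserves the claim, by unitary covariance of $q$. On appending a rotation $R_x$, the induction hypothesis and Lemma~\ref{lem:one} give
\[
\E_x\E_\psi|\bra\psi R_x^\dagger AR_x\ket\psi|^{24/11}\le\E_x\,q(A;R_x\rho R_x^\dagger)^{12/11}\le q(A;\bar\rho)^{12/11}.
\]
For $A=A_1+iA_2$ with $A_1,A_2$ Hermitian, we have $|f_A|^2=f_{A_1}^2+f_{A_2}^2$ and $q(A;\rho)=q(A_1;\rho)+q(A_2;\rho)$. The triangle inequality in $L^{12/11}$ completes the proof of Eq.~\eqref{eq:hyper}. From now on, $\psi=\psi_t$ and $\rho=p=p_t$.

\step{Part (a)} Two applications of the Cauchy--Schwarz inequality and Eq.~\eqref{eq:inner} give
\[
\|f_B\|_1\le\sum_z|B_z|\sqrt{p(z)p(z+k)}\le\sqrt{2\ov_p(k)}\;\|B\|_p\le\eta^{13/2}\|B\|_p ,
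\]
where we used $ab\le(a+b)\min\{a,b\}$. By H\"older's inequality and Eqs.~\eqref{eq:hyper} and~\eqref{eq:amgm},
\[
\|f_B\|_2\le\|f_B\|_1^{1/13}\|f_B\|_{24/11}^{12/13}\le\eta^{1/2}\|B\|_p .
\]

\step{Part (b)} The vector $\psi(\bx)$ always lies in the support of $p$, to which we restrict. Put $\phi_{\bx}=p^{-1/4}\psi(\bx)$ and $(\Gamma X)(\bx)=\bra{\phi_{\bx}}X\ket{\phi_{\bx}}$. By Eq.~\eqref{eq:hyper}, $\Gamma$ is a contraction from the Hilbert--Schmidt space into $L^{24/11}$, and hence into $L^2$.

The operator $K=\Gamma\Gamma^*$ on $L^2$ satisfies $0\le K\le\mathbb I$, has rank at most $4^N$, and is a contraction from $L^2$ to $L^{24/11}$. Its kernel is $K(\bx,\bx')=|\braket{\phi_{\bx}|\phi_{\bx'}}|^2\ge0$, and
\[
\E_{\bx'}K(\bx,\bx')=\bra{\phi_{\bx}}p^{1/2}\ket{\phi_{\bx}}=1 .
\]
So $K$ is also a contraction on $L^\infty$. By the Riesz--Thorin theorem, it is a contraction from $L^r$ to $L^{12r/11}$ for every $r\ge2$.

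Let $j=\lceil8\log N\rceil$. Since $(12/11)^8>2$, iteration gives $\|K^jg\|_{2N}\le\|g\|_2$. H\"older's inequality and $\|K(\bx,\cdot)\|_1=1$ then give
\[
|(K^{j+1}g)(\bx)|\le\|K(\bx,\cdot)\|_{2N/(2N-1)}\,\|g\|_2\le\|K(\bx,\cdot)\|_2^{1/N}\|g\|_2 .
\]
Take the supremum over unit vectors $g$, square, and average over $\bx$. By Jensen's inequality,
\begin{equation}
\Tr K^{2j+2}\le\E_{\bx}\|K(\bx,\cdot)\|_2^{2/N}\le(\Tr K^2)^{1/N}\le4 .
\end{equation}
Hence at most $r_\eta$ eigenvalues of $K$ exceed $\eta$. The operator $\Gamma^*\Gamma$ has the same nonzero eigenvalues, so $\Gamma^*\Gamma\le\eta\mathbb I+\Pi$ for a projection $\Pi$ of rank at most $r_\eta$.

Put $X_i=p^{1/4}B_ip^{1/4}$, so that $f_{B_i}=\Gamma X_i$, and let $M=\sum_iX_i\langle X_i,\cdot\rangle_\HS$. Equation~\eqref{eq:amgm}, applied to linear combinations of the $B_i$, shows that the Gram matrix of the $X_i$ is dominated by that of the $B_i$. Thus $\|M\|_\infty\le\theta$ and $\Tr M\le\sum_i\|B_i\|_p^2$. The claim follows from
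\[
\sum_i\|f_{B_i}\|_2^2=\Tr(\Gamma^*\Gamma M)\le\eta\Tr M+\theta r_\eta .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{si:one}

We use the probability density $\beta(y)=1/\cosh(\pi y)$ on $\mathbb R$. It satisfies $\int e^{i\omega y}\beta(y)\,dy=1/\cosh(\omega/2)$, and hence $\int y^2\beta(y)\,dy=1/4$. This identity and its derivative in $\omega$ show that
\begin{equation}\label{eq:strip}
\varphi(\tfrac12)=\int\frac{\varphi(iy)+\varphi(1+iy)}2\,\beta(y)\,dy
\end{equation}
whenever $\varphi(\zeta)$ is a finite linear combination of functions $e^{\omega\zeta}$ and $\zeta e^{\omega\zeta}$ with $\omega$ real.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
By continuity and scaling, assume that $\sigma$ is invertible and $q(A;\bar\sigma)=1$. Put $u(x)=q(A;R_x\sigma R_x^\dagger)\ge0$ and $\Delta=1-\E u$. We show that the variance of $u$ is at most $11\Delta$. In this proof, $\|\cdot\|$ is the Hilbert--Schmidt norm and $X^{ij}=P_iXP_j$.

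\step{An analytic family} Let $s=\bar\sigma^{1/2}$, which commutes with $P_0$ and $P_1$. Define
\[
B=s^{1/2}As^{1/2},\qquad G(\zeta)=s^{-\zeta}\sigma^{1/2}s^{\zeta-1},\qquad
\Tr\big[(R_xG(\zeta)R_x^\dagger B)^2\big]=\sum_{l=-2}^2e^{ilx}u_l(\zeta).
\]
Then $B$ is Hermitian, $\|B\|=1$, and the trace equals $u(x)$ at $\zeta=1/2$. Expanding the square gives
\[
u_1=2(a_0+a_1),\qquad a_j=\Tr(G^{jj}BG^{10}B),\qquad u_2=\Tr(G^{10}BG^{10}B).
\]
All these functions of $\zeta$ are finite linear combinations of exponentials $e^{\omega\zeta}$ with $\omega$ real.

\step{Boundary values} Fix a real $y$ and let $G=G(iy)$. Then $G(1+iy)=G^\dagger$, and
$\E R_xG^\dagger GR_x^\dagger=s^{-1-iy}\bar\sigma s^{iy-1}=\mathbb I$. Set
\[
F_0=(G^{00}+G^{11})B,\qquad F_+=G^{10}B,\qquad F_-=G^{01}B .
\]
These are the Fourier coefficients of $R_xGR_x^\dagger B$, so
\begin{equation}\label{eq:unit}
\|F_0\|^2+\|F_+\|^2+\|F_-\|^2=1 .
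\end{equation}
Moreover, $u_0(iy)=\Tr F_0^2+2\Tr(F_+F_-)$, and $u_0(1+iy)$ is its complex conjugate. Define $e(y)\ge0$ by
\[
e(y)^2=1-\mathrm{Re}\,u_0(iy)=\tfrac12\|F_0-F_0^\dagger\|^2+\|F_+-F_-^\dagger\|^2 .
\]
Equation~\eqref{eq:strip} gives $\Delta=\int e^2\beta\,dy$, so $0\le\Delta\le1$. Since $F_+=P_1F_+$ and $F_-=P_0F_-$, splitting into blocks yields
\begin{equation}\label{eq:defect}
e(y)^2\ge\|F_+^{11}\|^2+\|F_-^{00}\|^2+\|F_+^{10}-(F_-^{01})^\dagger\|^2+\|F_0^{01}-(F_0^{10})^\dagger\|^2 .
\end{equation}
The boundary values of $a_j$ are $a_j(iy)=\Tr(F_0^{j1}F_+^{1j})$ and $a_j(1+iy)=\overline{\Tr(F_0^{j0}F_-^{0j})}$. Consequently,
\begin{align*}
|a_1(iy)|&\le\|F_0^{11}\|\,\|F_+^{11}\|,\\
|a_0(1+iy)|&\le\|F_0^{00}\|\,\|F_-^{00}\|,\\
|a_0(iy)-a_1(1+iy)|&\le\|F_0^{01}\|\,\|F_+^{10}-(F_-^{01})^\dagger\|+\|F_-^{01}\|\,\|F_0^{01}-(F_0^{10})^\dagger\| .
\end{align*}
By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:unit} and~\eqref{eq:defect}, the three left-hand sides sum to at most $e(y)$. Also $u_2(iy)=\Tr[(F_+^{11})^2]$ and $u_2(1+iy)=\overline{\Tr[(F_-^{00})^2]}$, so $|u_2(iy)|+|u_2(1+iy)|\le e(y)^2$.

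\step{Bounding the variance} Apply Eq.~\eqref{eq:strip} to $\varphi(\zeta)=2(1-\zeta)a_1(\zeta)+2\zeta a_0(\zeta)$. This gives
\[
\tfrac12u_1(\tfrac12)=\int\Big[(1-iy)a_1(iy)+(1+iy)a_0(1+iy)+iy\big(a_0(iy)-a_1(1+iy)\big)\Big]\beta(y)\,dy .
\]
The modulus of the right-hand side is at most $\int\sqrt{1+y^2}\,e\beta\,dy\le\sqrt{5\Delta/4}$. Thus $|u_1(\frac12)|^2\le5\Delta$. Equation~\eqref{eq:strip} also gives $|u_2(\frac12)|\le\Delta/2$. Since $u$ is real and $0\le\E u\le1$,
\[
\E u^2=(\E u)^2+2|u_1(\tfrac12)|^2+2|u_2(\tfrac12)|^2\le\E u+11\Delta .
\]
The weighted arithmetic--geometric mean inequality gives $u^{12/11}\le\frac{10}{11}u+\frac1{11}u^2$. Therefore $\E u^{12/11}\le\E u+\Delta=1$.
\end{proof}

\section{Consequences for the separation---Proofs of Corollary~\ref{cor:blocks} and Proposition~\ref{prop:examples}}\label{si:sep}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
The first claim is Theorem~\ref{thm:main} at fixed $\epsilon$. For the second, we check that both kinds of block are tractable.

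The gates $S$, $T$ and $\mathrm{CNOT}$ map basis states to basis states up to phases. If a block $V$ has $j$ Hadamard gates, then $V\ket z$ has at most $2^j$ nonzero entries, and they can be computed gate by gate.

The gate $T$ is a linear combination of $\mathbb I$ and $S$. If $V$ has $j$ gates $T$, then $V\ket z$ is an explicit combination of $2^j$ stabilizer states. Amplitudes, Pauli projections and inner products of stabilizer states can be computed with their phases in polynomial time~\cite{bravyi}. This gives the entries of $V$. It also gives the probability of any prefix of the output as a sum of $4^j$ inner products, so a column can be sampled bit by bit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
We give the two constructions in turn.

\step{Part (a)} Let every block be $H$ on the first qubit, and let $O=X_1$. Propagate $O$ backward. A rotation splits $X$ or $Y$ into a cosine and a sine branch and leaves $Z$ unchanged. One layer together with its block therefore sends each of $X$ and $Y$ to the two branches $Z$ and $Y$, and sends $Z$ to $X$, up to signs.

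Distinct branches carry distinct modes. A branch with $j$ splits has mean-square weight $2^{-j}$, and it contributes to $f$ exactly when it ends in $Z$. The total weight $\nu_l$ of $Z$ after $l$ layers obeys $\nu_0=0$ and $\nu_{l+1}=(1-\nu_l)/2$. So $\E f^2=\nu_L\ge1/4$.

The first step splits, and every step without a split is followed by one with a split. Hence each mode has weight at most $2^{-L/2}$, and normalized weight at most $4\cdot2^{-L/2}$. This proves the entropy bound. Any $2^{L/2}/8$ modes carry weight at most $1/8$, which proves the risk bound.

\step{Part (b)} We use the spin echo~\cite{hahn}: $D(\bx_t)X^{\otimes N}D(\bx_t)$ equals $X^{\otimes N}$ up to a phase. Let $W=G_m\cdots G_1$ be a circuit of one- and two-qubit gates that decides an instance of a $\mathsf{BQP}$ language. The answer is the sign of $\mu=\bra{0^N}W^\dagger Z_1W\ket{0^N}$, and $|\mu|\ge1/3$. Take $L=2m$ and
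\[
V_1=G_1,\qquad V_{2j}=X^{\otimes N},\qquad V_{2j+1}=G_{j+1}X^{\otimes N},\qquad O=-Z_1 .
\]
Then $U(\bx)^\dagger OU(\bx)=W^\dagger Z_1W$ for all admissible $\bx$. So \DSE{} vanishes and $f\equiv\mu$, which is learned by averaging measurement outcomes. A model with risk at most $1/100$ has the sign of $\mu$ at a random input with probability at least $0.91$. A simulator would therefore decide the language in $\mathsf{BPP}$.
\end{proof}

\section{Lower bounds---Proof of Theorem~\ref{thm:lower}}\label{si:lower}

\begin{theorem-non}[Formal statement of Theorem~\ref{thm:lower}]
Let $N\ge3$, $1\le\ell\le N$ and $M=\binom N\ell$.

\textnormal{(i)} There is a family of layered circuits on $N+1$ qubits, with $L=2$ and $O=Z_{N+1}$, with the following property. Suppose that an adaptive algorithm makes at most $n$ calls and runs, where a run executes the circuit at chosen angles and measures in the computational basis. Suppose that, for every member, it outputs with probability at least $1/2$ a stand-alone model with risk at most $18^{-\ell}/4$. Then $n\ge9^{-\ell}M/18-1$.

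\textnormal{(ii)} Let $L=1$ and $V_1=H^{\otimes N}$. Suppose that an algorithm receives a uniform $\bx$ and makes at most $n$ calls. Suppose that, for every observable with $\|O\|_\infty\le1$, it estimates $f(\bx)$ with mean-square error at most $2^{-\ell}/(32N)$. Then $n>2^{-\ell-1}M$.
\end{theorem-non}

For large $N$, the informal statement follows from $M\ge(N/\ell)^\ell$ by taking the largest $\ell$ allowed by $\epsilon$. The observables used for (ii) are specified through their entries, and we do not claim that they can be measured efficiently.

\begin{proof}
Let $b=(b_S)_{|S|=\ell}$ be independent uniform signs indexed by subsets of $\{1,\dots,N\}$. Define $Q_b(u)=M^{-1/2}\sum_Sb_S\prod_{j\in S}u_j$ on $\{\pm1\}^N$. Let $\Phi_S$ be the product of the cosines of the first-layer angles in $S$. These functions are orthogonal, with $\E\Phi_S^2=2^{-|S|}$.

\step{Part (i)} Let $o_b=\mathrm{sign}\,Q_b$, with $\mathrm{sign}\,0=1$. Both blocks apply $H$ to the first $N$ qubits. The second block then flips the last qubit if $o_b(u)=-1$, where $u_j=(-1)^{z_j}$. At the output, the $u_j$ are independent with means $\Phi_{\{j\}}$. Hence $f=\sum_S\hat o_b(S)\Phi_S$, where the $\hat o_b(S)$ are the Fourier--Walsh coefficients and the sum is over all subsets.

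Each call or run can be simulated with one value of $o_b$ and randomness independent of $b$. After fixing all randomness, the algorithm therefore has at most $2^n$ possible outputs.

Fix an output $h$, which we may take to be real, and put $c_S=2^\ell\E[h\Phi_S]$ for $|S|=\ell$. Let $v=(\hat o_b(S))_{|S|=\ell}$, so that $\|v\|_2\le1$ in the Euclidean norm. If $h$ has risk at most $18^{-\ell}/4$ for $b$, Bessel's inequality gives $\|c-v\|_2\le3^{-\ell}/2$. By H\"older's inequality and Bonami's lemma,
\[
M^{-1/2}\,v\cdot b=\E_u|Q_b|\ge(\E_uQ_b^2)^{3/2}(\E_uQ_b^4)^{-1/2}\ge3^{-\ell}.
\]
Success thus requires $\|c\|_2\le3/2$ and $c\cdot b\ge3^{-\ell}\sqrt M/2$. By Hoeffding's inequality, a fixed $h$ succeeds for at most a fraction $\exp(-9^{-\ell}M/18)$ of all $b$. So $2^n\exp(-9^{-\ell}M/18)\ge1/2$, which implies the claim.

\step{Part (ii)} Take $O=Q_b(X_1,\dots,X_N)/\sqrt{8N}$, so that $f=(8NM)^{-1/2}\sum_Sb_S\Phi_S$. By Hoeffding's inequality and a union bound, $\|O\|_\infty>1$ with probability at most $2^{N+1}e^{-4N}$. Run the algorithm for every $b$, stopping it after $n$ calls and clipping its output to $[-1,1]$. Since $\E_{\bx}f^2\le1$, its mean-square error is at most $4$ for every $b$. For $N\ge3$, its error averaged over $b$ is therefore at most
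\[
\frac{2^{-\ell}}{32N}+2^{N+3}e^{-4N}<\frac{2^{-\ell}}{16N}.
\]
On the other hand, each entry of $O$ depends on at most one sign $b_S$. Given $\bx$ and the answers, the unread signs remain independent and uniform. The conditional variance of $f(\bx)$ is thus at least $(\sum_S\Phi_S(\bx)^2-n)/(8NM)$. Its average is $(2^{-\ell}M-n)/(8NM)$. This is at least $2^{-\ell}/(16N)$ when $n\le2^{-\ell-1}M$, a contradiction.
\end{proof}

\end{document}
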